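# Fact-Checking, Media Entry, and Repeated Breakdowns of Accountability

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Li, Raiha, and Shotts, raising the reliability of the alternative media destroys electoral accountability at most once. I replace their outlet with an arbitrary finite signal about whether the incumbent is an aspiring autocrat, and ask how often accountability can be lost as this signal improves. I study symmetric equilibria, for parameters at which accountability is possible without alternative media. A breakdown counts only if it survives changes of size $\varepsilon$ in the incumbent's tolerance $\phi_e$ for wrongful removal and of relative size $\delta$ in the voter's standard of proof. From any signal that supports accountability under all such changes, the maximum number of breakdowns is exactly $1+\lfloor(\mathcal L-\phi_e-\varepsilon)/(\varepsilon\delta)\rfloor$, or zero if the numerator is negative. Here $\mathcal L$ is the voter's weighted error in identifying autocrats. Whenever the original model has a breakdown, entry by independent outlets that may be truthful, malicious, or captured can produce order $1/(\varepsilon\delta)$ of them for small margins. I also find the sharp number of breakdowns that one sequence of signals can impose across standards of proof, and the exact accuracy beyond which no improvement can destroy accountability.

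---

Citizens who hear that their leader is a would-be dictator rarely hear the bare accusation. It comes with a fact-checker's rating, a platform's label, and the agreement or silence of other outlets. Each of these helps them separate true warnings from smears. Each also changes the risk that an honest and effective leader will be voted out on a false charge, and therefore her reason to govern well.

Li, Raiha, and Shotts (2022, henceforth LRS) identify this effect in a model with one alternative outlet, which is either truthful or malicious. As the outlet becomes more reliable, a country can pass through three stages. First voters ignore the outlet and incumbents work. Then voters believe it and incumbents stop working. Finally false accusations become rare and effort returns. LRS conclude that weak measures against fake news can do harm, and they favor strong ones. On this account there is one dangerous stretch, and a reformer who sees accountability return has passed it.

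I determine how far this account extends when the voter's information about subversion can improve in any way. Accountability can be lost and regained arbitrarily often. The substantive question is how many of these breakdowns can be robust to changes in the parameters, and I give three answers.

First, I find the exact maximum from any status quo in which accountability is itself robust. In one example it is 31, with margins of about ten percent in both the cost of effort and the odds of autocracy. The formula also gives a necessary and sufficient condition for accountability to survive every further improvement.

Second, breakdowns need not be tailored to the voter. One sequence of improvements to a three-grade rating causes repeated breakdowns at every standard of proof in nearly the whole vulnerable range, and it causes the largest number that can be common to such ranges.

Third, no designer of correlated signals is needed. Independent outlets that are truthful or malicious cause at most one breakdown, however many enter. If outlets may also be captured, their entry can match the general upper bound up to a constant factor.

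The analysis draws on the literatures on accountability and on the fluctuation of beliefs. It is well known that a better-informed principal may get worse behavior from an agent (Crémer 1995; Dewatripont, Jewitt, and Tirole 1999; Prat 2005; Ashworth and Bueno de Mesquita 2014). Ashworth, Bueno de Mesquita, and Friedenberg (2017) study the converse effect of effort on what voters learn. These papers and LRS establish that information and incentives can conflict. To my knowledge, no earlier work determines how often the conflict can recur.

My first upper bound adapts Doob's (1953) upcrossing argument, and the matching construction resembles the oscillating martingales of Leike and Hutter (2014). Their results concern movements of a realized belief. Here effort is chosen before any report appears, so an ex ante probability must oscillate. The entry construction exploits the sawtooth behavior of lattice distributions, familiar from binomial inference (Brown, Cai, and DasGupta 2001). The difficulty there is to hold one tooth in place while independent evidence accumulates.

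## Model Setup

Apart from the alternative media, the game is that of LRS. The state $\omega\in\{0,1\}$ is uniform, and the incumbent picks a policy $x\in\{0,1\}$, which is correct if $x=\omega$. With probability $\sigma\in(0,1)$ she is *subversive*. Otherwise she is *regular*, and is then a high type with probability $\pi\in(0,1)$ and a low type otherwise. Only the high type can learn $\omega$, at cost $k$. Re-election is worth 1 to her.

The mainstream media sends $m\in\{0,1\}$. Under a regular incumbent, $m=\omega$ with probability $q\in(\frac12,1)$. Under a subversive one, $m=x$. I call $m=x$ *praise*. The voter sees $x$, $m$, and an alternative report $r$. He gets $1$, $0$, or $-s<0$ from retaining a high, low, or subversive type, and $U_C$ from the challenger. As in LRS, he picks the challenger when indifferent. Equilibrium means perfect Bayesian equilibrium in strategies that treat the two policies symmetrically.

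Let $l=\sigma/(1-\sigma)$. I assume throughout that

$$
0<k<q-\tfrac12,\qquad \frac{\pi(1-q)}{\pi(1-q)+\frac{1-\pi}2}\le U_C<\frac{\pi q-sl}{\pi q+\frac{1-\pi}2+l},\tag{1}
$$

so that accountability is possible without alternative media. The two thresholds of LRS,

$$
\phi_e=1-\frac{k}{q-\frac12},\qquad \phi_v=\frac{(s+U_C)\,l}{\pi q(1-U_C)-\frac{1-\pi}2U_C},
$$

then lie in $(0,1)$. I call $t=1/\phi_v$ the voter's *standard of proof* and the pair $(\phi_e,t)$ a *polity*. Varying $k$ and $l$ produces every polity in $(0,1)\times(1,\infty)$.

An *environment* $E=(P,Q)$ is a pair of distributions on a finite set of reports. The report is drawn from $P$ if the incumbent is regular and from $Q$ if she is subversive, independently of everything else. Its likelihood ratio is $\Lambda(r)=Q(r)/P(r)\in[0,\infty]$. An environment $E'$ is an *improvement* of $E$ if $E$ is a garbling of $E'$ (Blackwell 1953). A *path* is a finite sequence of successive improvements. Each environment defines its own one-shot game, so a path is an exercise in comparative statics.

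## Baseline

An equilibrium has *accountability* if the high type learns and matches the state, and the incumbent is removed when $m\ne x$. A voter who expects effort removes a praised incumbent exactly when $\Lambda\ge t$. Effort raises the chance of praise by $q-\frac12$, but praise helps only if the alternative report does not convict. Thus accountability is possible if and only if

$$
P(\Lambda\ge t)\le\phi_e.\tag{2}
$$

When (2) fails, the high type chooses correctly with probability at most $\frac12$ in every equilibrium, including mixed ones. Lemma 1 in the appendix proves both statements.

The LRS outlet is malicious with probability $\phi$, so it accuses a regular incumbent with probability $\phi$ and a subversive one for sure. An accusation has $\Lambda=1/\phi$, and (2) fails exactly when $\phi\in(\phi_e,\phi_v]$. This is their single breakdown.

To exclude knife-edge reversals, fix margins $\varepsilon,\delta>0$ with $\phi_e+\varepsilon<1$ and $(1-\delta)t\ge1$. The *neighborhood* of a polity consists of all $(\phi_e',t')$ with

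$$
\phi_e\le\phi_e'<\phi_e+\varepsilon,\qquad (1-\delta)t<t'\le t.
$$

I also allow $\delta=0$, meaning $t'=t$. An environment is *good* if accountability is possible throughout the neighborhood, and *bad* if it is impossible throughout. The *number of breakdowns* on a path is the largest $n$ such that the path has a subsequence good, bad, …, good, bad of length $2n$.

## Better Information

**One polity.** The key quantity is the voter's weighted error in identifying autocrats:

$$
\mathcal L(E)=P(\Lambda\ge t)+\phi_v\,Q(\Lambda<t)=\sum_r\min\{P(r),\phi_vQ(r)\}.
$$

It equals $\phi_v$ without alternative media and $\min\{\phi,\phi_v\}$ with the LRS outlet. Improvements weakly reduce $\mathcal L$. Effort, however, depends only on the first of the two errors, which can move either way.

Two kinds of investigation move it in opposite directions. One clears some innocent incumbents. Those who are not cleared then look worse, and wrongful removals can rise. The other conclusively exposes some autocrats. Those who are not exposed then look better, and wrongful removals can fall. Alternating the two switches accountability off and on.

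Every full cycle must reduce $\mathcal L$ by at least $\varepsilon\delta$, and well-chosen investigations reduce it by exactly that much. Proposition 1 shows that, for $\delta>0$, the maximum number of breakdowns from a good environment $E_0$ is

$$
1+\left\lfloor\frac{\mathcal L(E_0)-\phi_e-\varepsilon}{\varepsilon\delta}\right\rfloor\tag{3}
$$

if $\mathcal L(E_0)\ge\phi_e+\varepsilon$, and zero otherwise.

For example, let $\pi=s=U_C=\frac12$, $q=\frac34$, $l=\frac1{32}$, and $k=0.225$, so that $\phi_e=0.1$ and $\phi_v=0.5$. Take $\varepsilon=\delta=0.1$ and start without alternative media. Some path has 31 breakdowns, each of which occurs for all $k\in(0.2,0.225]$ and all $l\in[\frac1{32},\frac{5}{144})$. No path has 32.

**Many polities.** The path behind (3) is built around one standard of proof. Now fix $\phi_e$ and $\varepsilon$, set $\delta=0$, and let $t$ vary. Bad environments exist only if $t\le1/(\phi_e+\varepsilon)$.

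Proposition 2 shows that, for any $\bar t$ below this limit, a single path causes at least

$$
1+\lfloor\phi_e/\varepsilon\rfloor
$$

breakdowns at every $t\in(1,\bar t]$. No larger number is possible for all such $\bar t$. The path uses three grades, which one may read as "confirmed," "disputed," and "unfounded." The distribution of grades given to regular incumbents never changes. The rating only gets better at catching autocrats, and this repeatedly changes what the voter makes of "disputed."

**Entry.** Suppose instead that information improves only through the entry of new outlets. Outlet $i$ is malicious with probability $\phi_i$ and then always accuses. It is *captured* with probability $\psi_i$ and then never accuses, a reduced form of the capture in Besley and Prat (2006). Otherwise it is truthful. The outlets' types are independent of each other and of the incumbent's type, and the voter sees every report.

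If all $\psi_i=0$, one silent outlet proves innocence. The outlets are then equivalent to a single LRS outlet with $\phi=\prod_i\phi_i$, so there is at most one breakdown.

Capture changes this. Let $t=2$ and $\phi_i=\psi_i=\frac13$, so that the voter convicts when a strict majority accuses. With one to five outlets, $P(\Lambda\ge t)$ equals $\frac13,\frac19,\frac7{27},\frac19,\frac{17}{81}$. If $\phi_e=\frac18$, each of these entrants reverses the outcome.

Proposition 3 shows that whenever $\phi_e<\phi_v$ and the margins are small, suitably chosen entrants cause at least $\kappa/(\varepsilon\delta)$ breakdowns, where $\kappa>0$ depends only on the polity. By (3), this order is optimal. I do not determine the best constant for entry.

## Implications

**How strong a measure must be.** A recovery of accountability does not show that the danger has passed. By Corollary 1, accountability survives every further improvement if and only if

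$$
P(\Lambda\ge t)+\phi_v\,Q(\Lambda<t)\le\phi_e.
$$

Unlike (2), this condition counts the autocrats whom the voter misses. Evidence that would bring them under suspicion can bring innocent incumbents under suspicion too. In LRS a voter who heeds the outlet misses no autocrats, which is why recovery there is permanent.

**Labeling and removal.** LRS group labeling and removal together as strong measures. The two can work differently. Adding a label is an improvement, so it can cause the breakdowns above. A platform that can commit to withholding reports can instead publish only the strongest accusations, up to a false-accusation rate of $\phi_e$. By Corollary 2, this restores accountability whenever full disclosure destroys it. It also removes as many autocrats as any garbling of the report that is consistent with accountability.

**Scope.** The paths constructed here are worst cases, and I make no claim that they are typical. They show what can be inferred from the fact that a reform leaves voters better informed about subversion. A prediction of a single breakdown needs further assumptions on how the reform treats the two kinds of error.

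## Appendix

Write $a=\phi_e$, $b=\phi_e+\varepsilon$, and $c=(1-\delta)t$. Assumption (1) is maintained.

### Baseline

**Lemma 1.** *If (2) holds, there is an equilibrium with accountability. If it fails, the high type chooses the correct policy with probability at most $\frac12$ in every equilibrium.*

*Proof.* Let $A=\pi q(1-U_C)-\frac{1-\pi}2U_C$ and $B=(s+U_C)l$. By (1), $A>B>0$, and $t=A/B$. Suppose the high type is praised with probability $\hat q\le q$. After praise and report $r$, the voter's gain from retention has the sign of

$$
\Big[\pi\hat q(1-U_C)-\tfrac{1-\pi}2U_C\Big]P(r)-BQ(r)\le AP(r)-BQ(r),
$$

with equality if $\hat q=q$. So in every equilibrium he removes a praised incumbent when $\Lambda\ge t$. Under accountability he retains her when $\Lambda<t$.

Suppose (2) holds. Let the high type learn and match the state, and let the voter retain exactly when $m=x$ and $\Lambda<t$. Removal after $m\ne x$ is optimal by (1), with off-path beliefs placed on the low type. Uninformed incumbents are indifferent between policies. Effort yields a net gain of $(q-\frac12)P(\Lambda<t)-k\ge0$. This is an equilibrium.

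Suppose (2) fails. Let $u_1$ and $u_0$ be a regular incumbent's retention probabilities with and without praise. Then $u_1\le P(\Lambda<t)<1-a$. Any plan that learns the state and is correct with probability above $\frac12$ earns praise with some probability $q'\in(\frac12,q]$. Relative to not learning, it gains

$$
(q'-\tfrac12)(u_1-u_0)-k<(q-\tfrac12)(1-a)-k=0.
$$

No such plan is used. ∎

It follows that an environment is bad if and only if $P(\Lambda\ge t)\ge b$. For $\delta>0$ it is good if and only if $P(\Lambda>c)\le a$. For $\delta=0$ it is good if and only if (2) holds.

### One polity

**Proposition 1.** *Let $\delta>0$ and let $E_0$ be good. The maximum number of breakdowns on a path starting at $E_0$ is zero if $\mathcal L(E_0)<b$, and is given by (3) otherwise.*

*Proof. Upper bound.* Define

$$
W_E(\tau)=\sum_r\min\{\tau P(r),Q(r)\}=\int_0^\tau P(\Lambda>u)\,du,
$$

so that $W_E(t)=t\mathcal L(E)$. A minimum of sums is at least the sum of the minima, so garbling weakly raises $W_E(\tau)$ for every $\tau$.

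The integral shows that $W_E(t)-W_E(c)$ is at most $a\delta t$ if $E$ is good and at least $b\delta t$ if $E$ is bad. Hence, if a bad $F$, a good $G$, and a bad $F'$ occur in this order,

$$
W_{F'}(t)\le W_G(t)\le W_G(c)+a\delta t\le W_F(c)+a\delta t\le W_F(t)-\varepsilon\delta t.
$$

Every bad environment has $\mathcal L\ge P(\Lambda\ge t)\ge b$. So $n\ge1$ breakdowns require $b\le\mathcal L(E_0)-(n-1)\varepsilon\delta$.

*Construction.* Identify a report with its pair of probabilities $(P_r,Q_r)$. Splitting it into nonnegative pairs with the same sum is an improvement.

Let $E$ be good, with $\mathcal L(E)\ge b$. To *clear* a report with $\Lambda<t$ at intensity $\beta\in[0,1]$, split it into

$$
(1-\beta)(P_r,Q_r),\qquad\beta(Q_r/t,\;Q_r),\qquad\beta(P_r-Q_r/t,\;0).
$$

This leaves $\mathcal L$ unchanged. First clear every report with $c<\Lambda<t$ at intensity 1. No likelihood ratio now lies in $(c,t)$, and $P(\Lambda\ge t)\le a$ because $E$ was good. Next clear every report with $\Lambda\le c$ at a common intensity $\beta$. Then $P(\Lambda\ge t)$ is continuous in $\beta$, is at most $a$ at $\beta=0$, and equals $\mathcal L(E)\ge b$ at $\beta=1$. Choose $\beta$ to make it $b$. The resulting environment $F$ is bad, has no likelihood ratio in $(c,t)$, and satisfies $\mathcal L(F)=\mathcal L(E)$.

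Now take $\beta=\varepsilon/b$ and split each report of $F$ with $\Lambda\ge t$ into

$$
(1-\beta)(P_r,Q_r),\qquad\beta(P_r,\;cP_r),\qquad\beta(0,\;Q_r-cP_r).
$$

The resulting environment $G$ has $P(\Lambda>c)=(1-\beta)b=a$, so it is good. Each split report's contribution to $\mathcal L$ falls by $\beta\delta P_r$, so $\mathcal L(G)=\mathcal L(E)-\varepsilon\delta$. Starting at $E_0$ and repeating both steps as long as $\mathcal L\ge b$ gives (3). ∎

**Corollary 1.** *Suppose accountability is possible under $E_0$. If $\mathcal L(E_0)\le\phi_e$, it is possible under every improvement of $E_0$. Otherwise, for every $n$ there are margins $\varepsilon,\delta>0$ and a path from $E_0$ with at least $n$ breakdowns.*

*Proof.* Any improvement $E$ satisfies $P(\Lambda\ge t)\le\mathcal L(E)\le\mathcal L(E_0)$, which gives the first claim. For small $\delta$, no likelihood ratio of $E_0$ lies in $(c,t)$, so $E_0$ is good. If $\mathcal L(E_0)>\phi_e$, then (3) diverges as the margins shrink. ∎

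### Many polities

Let $R_E(\alpha)$ be the largest probability with which a randomized test can flag a subversive incumbent while flagging a regular one with probability at most $\alpha$. Improvements weakly raise $R_E$, and $\alpha\le R_E(\alpha)\le1$. By the Neyman–Pearson lemma, the best test flags reports in decreasing order of $\Lambda$. Thus

$$
R_E(\alpha)=Q(\Lambda=\infty)+\int_0^\alpha\lambda_E(u)\,du,
$$

where $\lambda_E$ is the nonincreasing quantile function of $\Lambda$ under $P$.

**Proposition 2.** *Fix $\phi_e$ and $\varepsilon$ with $b<1$, and let $\delta=0$. Let $n(t)$ be a path's number of breakdowns at standard $t$.*

*(i) On every path, $n(t)=0$ for $t>1/b$, and the average of $n(t)$ over $(1,1/b)$ is at most $1+\phi_e/\varepsilon$.*

*(ii) For every $\bar t\in(1,1/b)$, there is a path of three-report environments with a common $P$ on which $n(t)\ge1+\lfloor\phi_e/\varepsilon\rfloor$ for all $t\in(1,\bar t]$. For $\bar t$ close enough to $1/b$, no path achieves a larger integer.*

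*Proof.* (i) A bad environment has $1\ge Q(\Lambda\ge t)\ge tb$, which gives the first claim.

For the $i$th environment on the path, let $D_i=(R_i(b)-R_i(a))/\varepsilon$, the average of $\lambda_i$ over $(a,b)$. If this environment is good at $t$, then $D_i<t$. If it is bad, then $D_i\ge t$. So $n(t)$ is at most the number of indices $i$ with $D_{i-1}<t\le D_i$. Since $R_i(a)$ and $R_i(b)$ are nondecreasing in $i$,

$$
\int_1^{1/b}n(t)\,dt\le\sum_i(D_i-D_{i-1})^+\le\sum_i\frac{R_i(b)-R_{i-1}(b)}\varepsilon\le\frac{1-b}\varepsilon.
$$

Dividing by $1/b-1$ gives $b/\varepsilon=1+a/\varepsilon$. This also proves the last sentence of (ii).

(ii) Let $E(y,\tau)$ have

$$
P=(a,\;\varepsilon,\;1-b),\qquad Q=(y,\;\varepsilon\tau,\;1-y-\varepsilon\tau).
$$

If $\tau\ge1$, $y\ge a\tau$, and $y+\varepsilon\tau\le1$, its likelihood ratios satisfy $\Lambda_1\ge\Lambda_2=\tau\ge1\ge\Lambda_3$.

With $P$ fixed, moving $Q$-mass from one report to another with a weakly higher likelihood ratio is an improvement. Indeed, the move is undone by a garbling that, on seeing either report, redraws between the two in proportion to $P$ with a suitable probability.

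Let $n=1+\lfloor a/\varepsilon\rfloor$. Choose $J$ so large that $\Delta=(\bar t-1)/J$ satisfies $b\bar t+a\Delta\le1$. Put $t_j=1+j\Delta$ and $y_{j,i}=at_j+(i-1)\varepsilon\Delta$. For $j=1,\dots,J$, and within each $j$ for $i=1,\dots,n$, visit

$$
E(y_{j,i},t_{j-1})\quad\text{and then}\quad E(y_{j,i},t_j).
$$

Since $(n-1)\varepsilon\le a$, all these environments satisfy the three conditions above. The step within a pair moves $Q$-mass $\varepsilon\Delta$ from report 3 to report 2. Increasing $i$ moves $\varepsilon\Delta$ from report 2 to report 1. Increasing $j$ moves $(a-(n-1)\varepsilon)\Delta\ge0$ from report 3 to report 1. So the sequence is a path.

For $t\in(t_{j-1},t_j]$, the probability $P(\Lambda\ge t)$ is $a$ in the first member of each of the $n$ pairs with index $j$, and $b$ in the second. Hence $n(t)\ge n$. ∎

**Corollary 2.** *Suppose (2) fails under $E$. Some two-report garbling of $E$ supports accountability and removes the subversive type with probability $R_E(\phi_e)$. No garbling of $E$ supports accountability with a higher removal probability.*

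*Proof.* Publish only the verdict of the best test of size $a$. Since (2) fails, $R_E(a)\ge ta$. A flag therefore has likelihood ratio at least $t$, while its absence has likelihood ratio at most 1. So (2) holds with equality and flagged incumbents are removed. Conversely, under any garbling with accountability, the voter's treatment of praised incumbents is a test of size at most $a$. ∎

### Entry

**Proposition 3.** *Suppose $\phi_e<\phi_v$. There are $\kappa,\varepsilon_0>0$, depending only on the polity, with the following property. For all $\varepsilon,\delta\in(0,\varepsilon_0]$, some finite sequence of independent outlets, each truthful, malicious, or captured, causes at least $\kappa/(\varepsilon\delta)$ breakdowns by entering one at a time, starting from no alternative media.*

An outlet accuses regular and subversive incumbents with probabilities $\phi_i\le1-\psi_i$. Up to relabeling, every two-report environment is therefore an outlet. Entry multiplies the voter's likelihood ratio by that of the entrant.

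Fix $h>0$. Say that an environment has *form* $(\theta,\mu)$ if, under $P$, the likelihood ratio equals $e^{\theta+hj}$ with probability $\mu(j)$ for $j\in\mathbb Z$, and equals zero with the remaining probability. I use three kinds of entrant.

* **Noisy.** Let $\xi$ be an integer random variable with two values. The outlet's report has the law of $\xi$ under $P$, and likelihood ratio $e^{h\xi}/\mathbb Ee^{h\xi}$. The form becomes $(\theta-\log\mathbb Ee^{h\xi},\ \mu*\mathrm{law}(\xi))$.
* **Possibly malicious,** with probability $\phi$, and otherwise truthful. The form becomes $(\theta-\log\phi,\ \phi\mu)$.
* **Possibly captured,** with probability $\psi$, and otherwise truthful. The form becomes $(\theta+\log\psi,\ \mu)$.

Let $T(\mu)=\sum_{j\ge1}\mu(j)$. A noisy entrant with $\xi\sim\mathrm{Bernoulli}(p)$ turns $(\theta,\mu)$ into $(\theta-\zeta,\mu^+)$, where

$$
\zeta=\log\big(1+p(e^h-1)\big),\qquad\mu^+(j)=(1-p)\mu(j)+p\mu(j-1),\qquad T(\mu^+)=T(\mu)+p\mu(0).
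$$

The next lemma shows that further entry can undo the changes in $\theta$ and $T$ many times.

**Lemma 2.** *Suppose $at<1$. There are $\eta\in(0,\frac12]$ and $\kappa_1>0$, depending only on $(a,t)$, such that the following holds. Let $0<h\le\eta$, $0<p\le\frac14$, $\alpha\in[a,a+\eta]$, $\theta\le\log t$, and $n=\lfloor\kappa_1/(ph^2)\rfloor$. Starting from no alternative media, some sequence of entrants passes in order through forms*

$$
(\theta,\mu_0),\ (\theta-\zeta,\mu_0^+),\ \dots,\ (\theta,\mu_n),\ (\theta-\zeta,\mu_n^+)
$$

*with $T(\mu_i)=\alpha$ and $\mu_i(0),\mu_i(1)\ge8h$ for every $i$.*

*Proof.* Choose $\gamma\in(0,\frac12]$ with $at<1-\gamma^2$. Then choose $w\in(0,a\gamma/16]$ and $\eta>0$ with

$$
(a+\eta)\,t\,e^{2w}\le1-\gamma^2.
$$

Put $K=4/w^2\ge1$ and $\kappa_1=1/(12K^2)$. Decrease $\eta$ if necessary so that $K\eta\le\frac12$.

*Step 1: the initial form.* Let $M$ be the power of two in $(w/(2h),w/h]$. Then $M>wK=4/w$, so $\gamma M\ge64$. Let $\nu$ be the law of the sum of two independent uniform variables on $\{0,\dots,M-1\}$. It satisfies $\nu(j)=(j+1)/M^2$ for $0\le j<M$, and $|\nu(j+1)-\nu(j)|\le M^{-2}\le Kh^2$ for all $j$.

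Let $g=\lceil\gamma M\rceil$. Then $g+2\le\sqrt2\,\gamma M\le M$, so

$$
\sum_{j\le g}\nu(j)=\frac{(g+1)(g+2)}{2M^2}\le\gamma^2.
$$

Define $\mu_0(j)=\phi_0\,\nu(j+g)$, with $\phi_0$ chosen so that $T(\mu_0)=\alpha$. Then $a\le\phi_0\le(a+\eta)/(1-\gamma^2)$, and hence $\phi_0te^{2w}\le1$. Moreover,

$$
\mu_0(0),\mu_0(1)\ge a\gamma/M\ge16h,\qquad|\mu_0(j+1)-\mu_0(j)|\le Kh^2\ \text{ for all }j.\tag{4}
$$

Binary expansion writes each uniform variable as a sum of independent two-valued variables. So noisy entrants, followed by a possibly malicious entrant with $\phi=\phi_0$, produce a form $(\theta_1,\mu_0)$. No report yet has $\Lambda=\infty$, so $\sum_j\mu_0(j)e^{\theta_1+hj}=1$. Since $hj\le2w$ on the support of $\mu_0$, we also have $\sum_j\mu_0(j)e^{\theta+hj}\le\phi_0te^{2w}\le1$. Thus $\theta\le\theta_1$, and a possibly captured entrant with $\psi=e^{\theta-\theta_1}$ gives $(\theta,\mu_0)$.

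*Step 2: one cycle.* Suppose the form is $(\theta,\mu)$, with

$$
T(\mu)=\alpha,\qquad\mu(0),\mu(1)\ge8h,\qquad|\mu(1)-\mu(0)|\le Kh^2.\tag{5}
$$

Add a noisy entrant with $\xi\sim\mathrm{Bernoulli}(p)$, reaching $(\theta-\zeta,\mu^+)$. The number $v=\mu^+(1)$ satisfies $v\ge8h$ and $|v-\mu(0)|\le Kh^2$.

Next add a noisy entrant with $-\xi\sim\mathrm{Bernoulli}(p')$, where $p'$ will satisfy $|p'-p|\le Kph\le p/2$. Now $T$ equals $\alpha+p\mu(0)-p'v$, and the first coordinate of the form is $\theta-\log Z$, where

$$
Z=\big(1+p(e^h-1)\big)\big(1-p'(1-e^{-h})\big).
$$

Using $e^h-1\le h+h^2$ and $1-e^{-h}\ge h-h^2/2$ gives

$$
Z-1\le(p-p')h+2ph^2\le3Kph^2.\tag{6}
$$

If $Z>1$, add a possibly malicious entrant with $\phi=1/Z$. If $Z<1$, add a possibly captured entrant with $\psi=Z$. This restores $\theta$ and divides all masses by $\max\{Z,1\}$. It also restores $T=\alpha$ exactly when

$$
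f(p'):=p\mu(0)-p'v-\alpha(Z-1)^+=0.
$$

At $p'=p(1+Kh)$, we have $f\le(1-8)Kph^2<0$. At $p'=p(1-Kh)$, (6) gives $f\ge(-1+8-3)Kph^2>0$. By continuity a suitable $p'$ exists.

*Step 3: repetition.* Suppose $i\le n$ cycles have been completed. Then

$$
\mu_i(j)=\rho_i\,\mathbb E\,\mu_0(j-X_i),
$$

where $X_i$ is the sum of the $2i$ independent variables $\xi$ used in those cycles, and $\rho_i\le1$ is the product of the factors $1/\max\{Z,1\}$. By (6) and $iph^2\le\kappa_1$,

$$
\rho_i\ge1-3Kiph^2\ge\tfrac34,\qquad|\mathbb EX_i|\le iKph\le\frac1{12Kh},\qquad\operatorname{Var}X_i\le3ip\le\frac1{4K^2h^2}.
$$

Hence $\mathbb E|X_i|\le1/(Kh)$. For $j\in\{0,1\}$, (4) now gives

$$
\mu_i(j)\ge\tfrac34\big(16h-Kh^2\,\mathbb E|X_i|\big)\ge8h.
$$

Averaging translates of $\mu_0$ and multiplying by $\rho_i\le1$ preserve the second bound in (4). So $\mu_i$ satisfies (5), and the next cycle can begin. ∎

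*Proof of Proposition 3.* The hypothesis says that $at<1$. Take $\varepsilon_0=\min\{\eta/8,\,1-1/t\}$. Let $d=\log t-\log c$, so that $\delta\le d\le2\delta$. For $h\le1$ and $p\le\frac14$, Jensen's inequality and $e^h-1\le2h$ give

$$
ph\le\zeta\le h/2.
$$

*Case 1: $\varepsilon\le\delta$.* Apply Lemma 2 with $h=2d$, $p=\varepsilon/(8h)$, $\alpha=a$, and $\theta=\log c$. The form $(\theta,\mu_i)$ has $P(\Lambda>c)=a$, so it is good. In $(\theta-\zeta,\mu_i^+)$, every index $j\ge1$ has $\log\Lambda\ge\log c+h/2=\log t$. These indices carry mass $a+p\mu_i(0)\ge b$, so this form is bad. Here $ph^2\le\varepsilon\delta/2$.

*Case 2: $\delta<\varepsilon$.* Apply Lemma 2 with $h=8\varepsilon$, $p=d/h$, $\alpha=b$, and $\theta=\log t-h$. The form $(\theta,\mu_i)$ has $P(\Lambda\ge t)=b$, so it is bad. In $(\theta-\zeta,\mu_i^+)$, every index $j\le1$ has $\log\Lambda\le\log t-ph=\log c$. Therefore

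$$
P(\Lambda>c)\le\sum_{j\ge2}\mu_i^+(j)=b-(1-p)\mu_i(1)\le b-6h\le a,
$$

and this form is good. The initial environment is also good, because there $\Lambda=1\le c$. Here $ph^2\le16\varepsilon\delta$.

In both cases there are at least $n+1\ge\kappa_1/(16\varepsilon\delta)$ breakdowns. ∎
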